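\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fr}[1]{\lVert #1\rVert}
\newcommand{\be}{\bar\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Rates for Covariance Regression in a General Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $\ell_1$-penalized covariance regression in the linear covariance selection model of Bak and Park. For $n$ observations in $\R^d$ and a well-conditioned covariance matrix with coefficient vector $\theta^*$, their bound on the squared Frobenius error is at least of order $d|\theta^*|_1\sqrt{\log d/n}$. We prove an oracle inequality for the same estimator in which the factor $d$ is replaced by an additive term $d/n$. It holds for any normalized basis and any sub-Gaussian distribution, without independent coordinates or concentration of quadratic forms. When $k$ of the $q$ remainder coefficients are nonzero, the estimator attains the rate $\{k\log(eq/k)+d\}/n$ in every orthonormal basis, and this rate is minimax in each such basis. With only four moments, a median version of the estimator attains $d\sqrt{k}/n$. The latter rate is minimax in a least favourable basis, even for sub-exponential data. Both minimax results extend to $\ell_a$-balls with $0\le a\le1$.
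\end{abstract}

\section{Introduction}

A large covariance matrix can be estimated accurately only if it has some structure. When covariates or a network are observed along with the responses, it is natural to model the covariance as a linear combination of known matrices. This idea goes back to \cite{And73} and was developed into covariance regression by \cite{Zou17}, \cite{Lan18} and \cite{Fan24}. The linear covariance selection model (LCSM) of \cite{BP25} adds a remainder to the known matrices $G_1,\ldots,G_s$:
\begin{equation}\label{eq:model}
\Sigma=\alpha_0I+\sum_{j=1}^s\alpha_jG_j+\sum_{j=1}^q\beta_jF_j .
\end{equation}
The coefficient vector $\theta^*$ is estimated by $\ell_1$-penalized least squares. Up to a second-order term, the main theorems of \cite{BP25} bound the squared Frobenius error by a multiple of
\begin{equation}\label{eq:BP}
\sigma\,u_p\,M\,|\theta^*|_1\sqrt{\log(d/\nu)/n}
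\end{equation}
with probability $1-\nu$. Here $\sigma^2$ is a matrix variance of the errors, $u_p^2$ is the largest rank of a basis matrix, and $M$ is the largest Frobenius norm of one. Since $I$ is in the basis, $u_p=\sqrt d$. If the eigenvalues of $\Sigma$ are of order one, $\sigma^2$ is at least of order $d$. The bound therefore carries a factor $d$, and its authors point out that the rate is not optimal for Gaussian data.

Better rates are known for special bases or special distributions. \cite{RT12} gave oracle inequalities and minimax rates for Gaussian data in the entrywise basis. \cite{OJN26} obtained near-minimax rates over star-shaped sets for Gaussian data with contamination. The closest work is \cite{Gao24}, which proves fast rates for the lasso in covariance regression when the observations are linear images of vectors with independent sub-Gaussian coordinates. For Kronecker structure, \cite{PR24} assume directly that quadratic forms concentrate. Arguments for general bases rely on the Hanson--Wright property, under which $Y^\top BY$ fluctuates on the scale of the Frobenius norm of $B$. The sub-Gaussian vectors allowed by \cite{BP25} need not have this property, and the fluctuation can be $\sqrt d$ times larger. A corresponding gap between Gaussian and sub-Gaussian data for the unstructured sample covariance is described by \cite{CS26}.

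We show that this larger fluctuation enters the error only once, however many coefficients are estimated. The penalty can be as small as for Gaussian data, at the price of an additive term $d/n$ that no estimator avoids. We also show that this conclusion fails for sub-exponential data, and we find the rate that replaces it. The table gives the squared error at unit scale and fixed confidence, for an orthonormal basis and $1\le R\sqrt n\le q$. The last two rows come with matching lower bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
& $\ell_1$-norm at most $R$ & $k$ nonzero coefficients\\
\hline
\cite{BP25} & $dR\sqrt{\log d/n}$ & not treated\\
Sub-Gaussian data & $R\sqrt{\log\{eq/(R\sqrt n)\}/n}+d/n$ & $\{k\log(eq/k)+d\}/n$\\
Four moments & $(dR/n)^{2/3}+d/n$ & $d\sqrt k/n$\\
\hline
\end{tabular}
\end{center}
The sub-Gaussian upper bounds use the convex comparison theorem of \cite{vH25}, which builds on work of Talagrand and J.~Liu, and the martingale coupling of \cite{HST26}. The results under four moments have a separate, elementary proof.

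Section 2 defines the estimators. Section 3 states the assumptions and results, and Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Linear covariance selection model}

\subsection{Model and estimator}

We write $\ip{\cdot}{\cdot}$ and $\fr{\cdot}$ for the Frobenius inner product and norm, and $\fr{\cdot}_2$ for the spectral norm. For vectors, $|\cdot|$ and $|\cdot|_1$ are the $\ell_2$- and $\ell_1$-norms. For a random variable, $\fr{\xi}_{L^h}=(\E|\xi|^h)^{1/h}$. The letters $c,C$ denote positive universal constants whose values may change.

Let $Y_1,\ldots,Y_n$ be independent copies of a centered vector $Y\in\R^d$, $d\ge2$, with covariance $\Sigma$. Put $Z_i=Y_iY_i^\top$, $\bar Z=n^{-1}\sum_iZ_i$ and $\be=\bar Z-\Sigma$. Given symmetric matrices $B_1,\ldots,B_p$, let $\Gamma_\theta=\sum_j\theta_jB_j$. The first $m\ge0$ coefficients are not penalized, and $J=\{m+1,\ldots,p\}$ indexes the others. The estimator is $\hat\Sigma=\Gamma_{\hat\theta}$, where $\hat\theta$ is any minimizer of
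\begin{equation}\label{eq:est}
\fr{\bar Z-\Gamma_\theta}^2+2\tau|\theta_J|_1 .
\end{equation}
This is the estimator of \cite{BP25} with complexity parameter $\lambda=n\tau$. They consider $m=1$, which leaves the intercept free, and $m=s+1$, which penalizes only the remainder.

\subsection{Implementation scheme}\label{ssec:impl}

\subsubsection*{Choice of the basis set}
We call the basis \emph{orthonormal} if $p=d(d+1)/2$, $B_1=I/\sqrt d$, and the $B_j$ are orthonormal for the Frobenius inner product. We then write $q=p-m$ and $\theta_j^*=\ip{B_j}{\Sigma}$. In \eqref{eq:model}, the $F_j$ are chosen orthonormal and orthogonal to $I,G_1,\ldots,G_s$. Orthonormalizing the unpenalized matrices does not change $\hat\Sigma$, so the saturated LCSM with $m=s+1$ has an orthonormal basis. For such a basis, \eqref{eq:est} is solved by keeping $\ip{B_j}{\bar Z}$ for $j\le m$ and soft-thresholding it at $\tau$ for $j\in J$.

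\subsubsection*{A version for heavy tails}
Suppose that the basis is orthonormal and $n\ge5$. Take five disjoint groups of $\lfloor n/5\rfloor$ observations, and let $y_j$ be the median of the five group averages of $\ip{B_j}{Z_i}$. We denote by $\check\Sigma$ the estimator obtained from \eqref{eq:est} with $\Gamma_y$ in place of $\bar Z$.

\section{Theoretical results}

\subsection{Assumptions}

The first assumption is the normalization of \cite{BP25}. The other two are alternative conditions on the tails.

\begin{assumption}\label{as:basis}
$\max_{j\le p}\fr{B_j}\le M$.
\end{assumption}

\begin{assumption}\label{as:sg}
For some positive definite $\Omega$, we have $\E e^{v^\top Y}\le e^{v^\top\Omega v/2}$ for all $v\in\R^d$. We put $\omega=\fr{\Omega}_2$ and $r=\tr(\Omega)/\omega\in[1,d]$.
\end{assumption}

\begin{assumption}\label{as:four}
$\E(v^\top Y)^4\le\omega^2|v|^4$ for all $v\in\R^d$.
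\end{assumption}

\begin{remark}\label{rem:score}
Assumption \ref{as:sg} does not make the scores $\ip{B_j}{\be}$ small. Let $d$ be even, and let $D$ be a diagonal matrix of signs with trace zero. Take $Y=(I+\epsilon D/2)^{1/2}g$, where $\epsilon$ is a random sign and $g$ is an independent standard Gaussian vector. Assumption \ref{as:sg} holds with $\Omega=3I/2$. For $B=D/\sqrt d$, however, $\E[Y^\top BY\mid\epsilon]=\epsilon\sqrt d/2$. The usual lasso argument takes $\tau$ larger than all the scores, hence at least of order $\sqrt{d/n}$. For $k$ nonzero coefficients it gives at best $kd/n$.
\end{remark}

For nonempty $S\subset J$, the compatibility constant \citep{BvdG11} is
\[
\phi(S)=\inf\Big\{\sqrt{|S|}\,\fr{\Gamma_u}/|u_S|_1:\ u\in\R^p,\ u_S\ne0,\ |u_{J\setminus S}|_1\le3|u_S|_1\Big\},
\]
and we set $\phi(\emptyset)=1$. Our bounds are stated in terms of the oracle error
\[
\cO(\tau)=\inf_{\theta\in\R^p,\ S\subset J:\ \phi(S)>0}\Big\{\fr{\Gamma_\theta-\Sigma}^2+4\tau|\theta_{J\setminus S}|_1+\frac{5\tau^2|S|}{\phi(S)^2}\Big\}.
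\]
No condition on $\phi$ is imposed, since $S=\emptyset$ is always allowed. In an orthonormal basis, $\phi(S)\ge1$ for every $S$.

\subsection{Results}

Our main theorem allows the $B_j$ to be linearly dependent and $\Sigma$ to lie outside their span.

\begin{theorem}\label{th:oracle}
There is a universal constant $C_0$ with the following property. Suppose that Assumptions \ref{as:basis} and \ref{as:sg} hold and
\begin{equation}\label{eq:tau}
\tau\ge C_0M\omega\bigg(\sqrt{\frac{\log(2p^2)}{n}}+\frac{\log(2p^2)}{n}\bigg).
\end{equation}
Then, for each $\nu\in[e^{-n},1)$, with probability at least $1-\nu$,
\[
\fr{\hat\Sigma-\Sigma}^2\le\cO(\tau)+C\omega^2\,\frac{m+r\log(e/\nu)}{n}.
\]
In particular, let $\Sigma=\Gamma_{\theta^*}$, $S^*=\{j\in J:\theta_j^*\ne0\}$ and $n\ge\log(2p^2)$, and take equality in \eqref{eq:tau}. On the same event,
\begin{equation}\label{eq:cor}
\fr{\hat\Sigma-\Sigma}^2\le C\min\bigg\{M\omega|\theta^*_J|_1\sqrt{\frac{\log(2p)}{n}},\ \frac{M^2\omega^2|S^*|\log(2p)}{\phi(S^*)^2\,n}\bigg\}+C\omega^2\,\frac{m+r\log(e/\nu)}{n}.
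\end{equation}
\end{theorem}

\begin{remark}
For covariance regression, the variance in \eqref{eq:BP} is $\sigma^2=\fr{\E(Z_1-\Sigma)^2}_2$. Taking traces shows that $\sigma^2\ge\{(\tr\Sigma)^2-\tr(\Sigma^2)\}/d$ for every distribution. If the eigenvalues of $\Sigma$ are of order $\omega$, the first term in \eqref{eq:cor} thus improves on \eqref{eq:BP} by a factor of order $d$ for any basis with $p\le d^2$. It also omits the intercept. For $m\le d$, the last term is at most of order $n^{-1/2}d^{-1/2}$ times \eqref{eq:BP} at fixed $\nu$, because $M|\theta^*|_1\ge\fr{\Sigma}$.
\end{remark}

We turn to optimality. For an orthonormal basis, $0\le a\le1$ and a real number $k\in[1,q]$, let
\[
\Theta_a(k)=\Big\{\theta\in\R^p:\ \sum_{j\in J}|\theta_j|^a\le k(\omega/\sqrt n)^a\Big\},\qquad 0^0=0 .
\]
For $a=0$ this allows $k$ nonzero penalized coefficients. For $a=1$ it is the $\ell_1$-ball of radius $R=k\omega/\sqrt n$.

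\begin{theorem}\label{th:minimax}
Fix any orthonormal basis with $1\le m\le d$. Let $\mathcal P$ be the set of laws that satisfy Assumption \ref{as:sg} with $\Omega=\omega I$ and have $\theta^*\in\Theta_a(k)$. For $\nu\in[e^{-n},1/8]$, put
\[
L=\log(eq/k),\qquad \psi=\frac{\omega^2}{n}\big\{kL^{1-a/2}+d\log(1/\nu)\big\}.
\]
\begin{enumerate}
\item[(i)] If $n\ge L$ and $\tau=2C_0\omega\sqrt{L/n}$, then $\sup_{\mathcal P}\pr(\fr{\hat\Sigma-\Sigma}^2>C\psi)\le\nu$.
\item[(ii)] If $n\ge\{k/d+\log(2d)\}\log^2(2d)$, then $\sup_{\mathcal P}\pr(\fr{\tilde\Sigma-\Sigma}^2\ge c\psi)>\nu$ for every estimator $\tilde\Sigma$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate is the same in every orthonormal basis, so the ranks of the basis matrices do not affect it. Up to logarithms, the condition in (ii) says only that $\psi$ is below the trivial bound $\omega^2d$. Equality in \eqref{eq:tau} requires no knowledge of $a$, $k$ or $\nu$. For $n\ge\log(2p^2)$ it gives the rate $\psi$ with $\log(2p^2)$ in place of $L$, which is optimal when $k\le q^{1-\epsilon}$ for a fixed $\epsilon>0$.
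\end{remark}

The next theorem shows that heavier tails change the rate by a polynomial factor. It also shows that four moments are enough to improve on \eqref{eq:BP}.

\begin{theorem}\label{th:four}
Let $n\ge5$ and $\varrho=(k^2/d^a)^{1/(4-a)}$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:four}, for every orthonormal basis and every $\tau>0$,
\[
\E\fr{\check\Sigma-\Sigma}^2\le\cO(\tau)+C\,\frac{\omega^2d\sqrt m}{n}+C\,\frac{\omega^4d^2}{n^2\tau^2}.
\]
If $m=1$, $\theta^*\in\Theta_a(k)$ and $\tau=\omega\sqrt{d/(\varrho n)}$, the right side is at most $C\omega^2d(1+\varrho)/n$.
\item[(ii)] Let $m=1$ and $n\ge\varrho$. There is an orthonormal basis in which every estimator satisfies
\[
\sup\E\fr{\tilde\Sigma-\Sigma}^2\ge c\,\omega^2d(1+\varrho)/n .
\]
The supremum is over the centered laws with $\theta^*\in\Theta_a(k)$ and
\begin{equation}\label{eq:subexp}
\fr{v^\top Y}_{L^h}\le h\sqrt\omega\,|v|/4\qquad\text{for all }v\in\R^d,\ h\ge2 .
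\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:subexp} says that $Y$ is sub-exponential, and it implies Assumption \ref{as:four}. The worst-case rate is therefore the same for these two classes. It equals $\omega^2d\sqrt k/n$ for $a=0$ and $(\omega^2dR/n)^{2/3}+\omega^2d/n$ for $a=1$, with no logarithmic factor.
\end{remark}

The theorems of \cite{BP25} are stated for a general matrix regression $Z_i=\Sigma+\varepsilon_i$ with independent, centered, symmetric matrices $\varepsilon_i$. They assume one of the following.
\begin{enumerate}
\item[(a)] $\E e^{t\varepsilon_i}\preceq e^{t^2W_i/2}$ for all real $t$. In this case put $\sigma^2=\fr{\sum_iW_i}_2/n$ and $b=0$.
\item[(b)] $\E\varepsilon_i^l\preceq\frac12\,l!\,b^{l-2}\,\E\varepsilon_i^2$ for $l=2,3,\ldots$. In this case put $\sigma^2=\fr{\sum_i\E\varepsilon_i^2}_2/n$.
\end{enumerate}
An elementary argument gives the rate $1/n$ in this setting too.

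\begin{proposition}\label{prop:general}
Under (a) or (b), for any $B_1,\ldots,B_p$, $\tau\ge0$ and $\nu\in(0,1)$, with probability at least $1-\nu$,
\[
\fr{\hat\Sigma-\Sigma}^2\le\cO(\tau)+Cd\bigg\{\frac{\sigma^2\log(e/\nu)}{n}+\frac{b^2\log^2(e/\nu)}{n^2}\bigg\}.
\]
Conversely, let $\nu\le1/8$. There are errors satisfying (a), and also (b) with $b=\sigma$, for which every estimator has $\pr\{\fr{\tilde\Sigma-\Sigma}^2\ge d\sigma^2\log(1/\nu)/(8n)\}>\nu$ at some positive multiple $\Sigma$ of $I$.
\end{proposition}

\begin{remark}
Under (a) alone, $\tau=0$ is thus already minimax in a correctly specified LCSM, and sparsity cannot help. With $\sigma^2$ of order $d$ the rate is $d^2/n$. Any gain from sparsity must use more about the errors, and Theorems \ref{th:oracle}--\ref{th:four} use the form $Z_i=Y_iY_i^\top$.
\end{remark}

\section{Discussion}

For sub-Gaussian data, the penalized estimator of \cite{BP25} is minimax optimal in every orthonormal basis, once its penalty is reduced to the Gaussian level. With heavier tails, the worst-case cost of $k$ coefficients rises from $k\log(eq/k)+d$ to $d\sqrt k$.

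Some questions remain. Our penalties require a bound on the scale $\omega$, the one in Theorem \ref{th:four} also depends on the class, and we have not optimized constants. Theorem \ref{th:four} covers only orthonormal bases, and it gives the worst case over them rather than the rate for each one. We do not know the rate for tails strictly between sub-Gaussian and sub-exponential.

\appendix
\section{Proofs}

\subsection{Technical lemmas}

Let $\delta_\tau(D)$ be the Frobenius distance from a symmetric matrix $D$ to the closed convex set
\[
\cK_\tau=\big\{H=H^\top:\ \ip{B_j}{H}=0\text{ for }j\le m,\ \ |\ip{B_j}{H}|\le\tau/2\text{ for }j\in J\big\}.
\]
The function $\delta_\tau$ is convex and $1$-Lipschitz. The first lemma follows the argument for sharp oracle inequalities of \cite{KLT11}. Penalties below the largest score were used by \cite{SZ13} and \cite{BLT18}.

\begin{lemma}\label{le:det}
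Let $D$ be symmetric, and let $\hat\theta$ minimize $\fr{D-\Gamma_\theta}^2+2\tau|\theta_J|_1$. Then
\[
\fr{\Gamma_{\hat\theta}-\Sigma}^2\le\cO(\tau)+2\delta_\tau(D-\Sigma)^2 .
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and $S$ with $\phi(S)>0$. Put $u=\hat\theta-\theta$, $z=\fr{\Gamma_u}$ and $\delta=\delta_\tau(D-\Sigma)$. The first-order condition at $\hat\theta$ and the definition of $\delta$ give
\[
\ip{\Gamma_{\hat\theta}-D}{\Gamma_u}\le\tau(|\theta_J|_1-|\hat\theta_J|_1),\qquad
\ip{D-\Sigma}{\Gamma_u}\le\tfrac\tau2|u_J|_1+\delta z .
\]
Since $2\ip{\Gamma_{\hat\theta}-\Sigma}{\Gamma_u}=\fr{\Gamma_{\hat\theta}-\Sigma}^2+z^2-\fr{\Gamma_\theta-\Sigma}^2$, adding them yields
\[
\fr{\Gamma_{\hat\theta}-\Sigma}^2-\fr{\Gamma_\theta-\Sigma}^2\le-z^2+2\delta z+\tau\big(|u_J|_1+2|\theta_J|_1-2|\hat\theta_J|_1\big).
\]
By the triangle inequality, the last bracket is at most $3|u_S|_1-|u_{J\setminus S}|_1+4|\theta_{J\setminus S}|_1$. Moreover, $3|u_S|_1-|u_{J\setminus S}|_1\le3\sqrt{|S|}\,z/\phi(S)$, since either the left side is nonpositive or $u$ is admissible in the definition of $\phi(S)$. It remains to note that
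\[
-z^2+z\Big(2\delta+\frac{3\tau\sqrt{|S|}}{\phi(S)}\Big)\le\Big(\delta+\frac{3\tau\sqrt{|S|}}{2\phi(S)}\Big)^2\le2\delta^2+\frac{5\tau^2|S|}{\phi(S)^2}.\qedhere
\]
\end{proof}

In an orthonormal basis,
\begin{equation}\label{eq:ortho}
\delta_\tau(D)^2=\sum_{j\le m}\ip{B_j}{D}^2+\sum_{j\in J}\big(|\ip{B_j}{D}|-\tau/2\big)_+^2,\qquad
\cO(\tau)\le5\tau^{2-a}\sum_{j\in J}|\theta_j^*|^a .
\end{equation}
For the second relation, take $\theta=\theta^*$ and $S=\{j\in J:|\theta_j^*|>\tau\}$.

We now use Theorem 1.1 of \cite{vH25}. It provides a universal constant $\kappa$ such that, if $T$ is a centered random vector with $\pr(|v^\top T|>x)\le2e^{-x^2/2}$ for all unit $v$ and $x\ge0$, then $\E f(T)\le\E f(\kappa g)$ for every convex $f$, where $g$ is standard Gaussian. We set $C_0=4\kappa^2$. The coupling in the next lemma is that of \citet[Proposition 3.3]{HST26}. We need only a bound on its conditional covariance, and we include a short version of their construction.

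\begin{lemma}\label{le:coupling}
Let Assumption \ref{as:sg} hold and put $\Lambda=\kappa^2\Omega$. Then $Y$ can be coupled with $X\sim N(0,\Lambda)$ so that $V=\E[XX^\top\mid Y]-YY^\top$ satisfies $0\preceq V\preceq\Lambda$ almost surely.
\end{lemma}

\begin{proof}
The cited theorem applies to $\Omega^{-1/2}Y$. After multiplying by $\Lambda^{-1/2}$, we may assume that $\Lambda=I$ and that $\E f(Y)\le\E f(X)$ for all convex $f$. Only this domination is used below.

Suppose first that $Y$ takes finitely many values $y_l$, with probabilities $w_l>0$. For $z=(a_l,v_l)_l$ with $a_l\in\R$ and $v_l\in\R^d$, define the smooth function
\[
\Psi(z)=\E\log\sum_le^{a_l+v_l^\top X}-\sum_lw_l(a_l+v_l^\top y_l).
\]
With $f(x)=\max_l(a_l+v_l^\top x)$, we have $\Psi(z)\ge\E f(X)-\E f(Y)\ge0$. For $\eta>0$, let $z_\eta$ minimize $\Psi(z)+\eta|z|^2/2$. Then $|\nabla\Psi(z_\eta)|=\eta|z_\eta|\le\sqrt{2\eta\Psi(0)}$. At $z_\eta$, put
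\[
\pi_l^\eta(x)=e^{a_l+v_l^\top x}\Big/\sum_{l'}e^{a_{l'}+v_{l'}^\top x}.
\]
The gradient bound shows that $\E\pi_l^\eta(X)\to w_l$ and $\E[\pi_l^\eta(X)X]\to w_ly_l$ as $\eta\to0$. Each $\pi_l^\eta$ is smooth and log-concave. By the variance inequality of \cite{BL76}, a probability measure with such a density relative to $N(0,I)$ has covariance at most $I$. This applies to $\pi_l^\eta/\E\pi_l^\eta(X)$.

Along a subsequence, each $\pi_l^\eta$ converges weakly in $L^2(N(0,I))$ to some $\pi_l$. Polynomials belong to this space. Hence $\pi_l\ge0$, $\sum_l\pi_l=1$, $\E\pi_l(X)=w_l$, and
\[
0\preceq w_l^{-1}\E[\pi_l(X)XX^\top]-y_ly_l^\top\preceq I .
\]
Setting $Y=y_l$ with conditional probability $\pi_l(X)$ gives the coupling.

For general $Y$, let $Y^{(N)}=\E[Y\mid\mathcal F_N]$, where the finite $\sigma$-fields $\mathcal F_N$ increase and generate $\sigma(Y)$. Then $Y^{(N)}\to Y$ almost surely, and Jensen's inequality shows that $Y^{(N)}$ is dominated in the same way as $Y$. Let $(Y^{(N)},X^{(N)})$ be coupled as above. These pairs are tight, so a subsequence converges in law to a coupling $(Y,X)$. For every bounded continuous $\varphi\ge0$,
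\[
0\preceq\E\big[\varphi(Y^{(N)})\big(X^{(N)}X^{(N)\top}-Y^{(N)}Y^{(N)\top}\big)\big]\preceq\E[\varphi(Y^{(N)})]\,I .
\]
The fourth moments of the pairs are uniformly bounded, so these inequalities pass to the limit. Since $\varphi$ is arbitrary, $0\preceq V\preceq I$ almost surely.
\end{proof}

\subsection{Large deviation}

Take independent copies $(Y_i,X_i,V_i)$ of the triple in Lemma \ref{le:coupling}, and let
\[
Q=\frac1n\sum_{i=1}^nX_iX_i^\top-\Lambda,\qquad \zeta(x)=\sqrt{x/n}+x/n .
\]
For symmetric $B$, the variable $\ip{B}{Q}$ has the law of $n^{-1}\sum_{i,l}\mu_l(g_{il}^2-1)$. Here the $g_{il}$ are independent standard Gaussians, and the eigenvalues $\mu_l$ of $\Lambda^{1/2}B\Lambda^{1/2}$ satisfy $|\mu|\le\kappa^2\omega\fr B$. Since $\log\E e^{t(g_{11}^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$, a variance computation and Chernoff's bound give
\begin{equation}\label{eq:chaos}
\E\ip BQ^2\le\frac{2\kappa^4\omega^2\fr B^2}{n},\qquad
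\pr\big\{|\ip BQ|>2\kappa^2\omega\fr B\,\zeta(x)\big\}\le2e^{-x}\quad(x\ge0).
\end{equation}

\begin{lemma}\label{le:dev}
Let Assumption \ref{as:sg} hold, and let $f\ge0$ be convex and $1$-Lipschitz for the Frobenius norm. For $\nu\in[e^{-n},1)$, with probability at least $1-\nu$,
\[
f(\be)\le e\,\E f(Q)+C\omega\sqrt{r\log(e/\nu)/n}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=n^{-1}\sum_i(V_i-\E V_i)$. Since $\E V_i=\Lambda-\Sigma$ and the triples are independent,
\[
\be=\E[Q\mid Y_1,\ldots,Y_n]-\Delta .
\]
By the Lipschitz property and Jensen's inequality, for $h\ge2$,
\[
\fr{f(\be)}_{L^h}\le\fr{f(Q)}_{L^h}+(\E\fr\Delta^h)^{1/h}.
\]
We have $\fr{V_i}\le\fr\Lambda\le\kappa^2\omega\sqrt r$. Thus $\E\fr\Delta\le\fr\Lambda/\sqrt n$, and changing one $V_i$ changes $\fr\Delta$ by at most $2\fr\Lambda/n$. The bounded differences inequality gives $(\E\fr\Delta^h)^{1/h}\le C\omega\sqrt{rh/n}$.

Next write $Q=n^{-1}\Lambda^{1/2}\mathsf G^\top\mathsf G\Lambda^{1/2}-\Lambda$, where $\mathsf G$ is an $n\times d$ standard Gaussian matrix. The function $F(\mathsf G)=f(Q)$ is locally Lipschitz, and
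\[
\fr{\nabla F}\le\frac2n\,\fr\Lambda_2^{1/2}\,\fr{\mathsf G\Lambda^{1/2}}_2\quad\text{almost everywhere}.
\]
Chevet's inequality \citep[Section 8.7]{Ver18} gives $\E\fr{\mathsf G\Lambda^{1/2}}_2\le C\sqrt\omega(\sqrt n+\sqrt r)$. By Gaussian concentration, the $L^h$-norm of this spectral norm is at most $C\sqrt\omega(\sqrt n+\sqrt r+\sqrt h)$. The Maurey--Pisier inequality \citep[Theorem 2.2]{Pis86} states that $\fr{F-\E F}_{L^h}\le C\sqrt h\,(\E\fr{\nabla F}^h)^{1/h}$. Altogether,
\[
\fr{f(\be)}_{L^h}\le\E f(Q)+C\omega\big(\sqrt{rh/n}+h/n\big).
\]
Apply Markov's inequality with $h=2+\log(1/\nu)\le3n$.
\end{proof}

\subsection{Lemmas for the lower bounds}

We use the two-point bound of \citet[Theorem 2.2]{Tsy09}. If two laws of the sample have Kullback--Leibler divergence at most $\alpha$, then under one of them any estimator errs by at least half the distance between the parameters with probability at least $e^{-\alpha}/4$. This probability exceeds $\nu$ when $\alpha=\frac14\log(1/\nu)$ and $\nu\le1/8$.

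\begin{lemma}\label{le:two}
Let $\nu\in[e^{-n},1/8]$. For every estimator there is a law $Y=\sqrt\xi\,g$, with $g\sim N(0,I)$ and an independent $\xi\in\{\omega/2,\omega\}$, under which
\[
\pr\big\{\fr{\tilde\Sigma-\Sigma}^2\ge\omega^2d\log(1/\nu)/(256n)\big\}>\nu .
\]
Every such law satisfies Assumption \ref{as:sg} with $\Omega=\omega I$, and its covariance is a multiple of $I$.
\end{lemma}

\begin{proof}
Let $\pr(\xi=\omega)$ equal $1/2+t$ or $1/2$, where $t^2=\log(1/\nu)/(16n)\le1/16$. By data processing, the divergence between the two samples is at most $4nt^2=\frac14\log(1/\nu)$. The covariances are at distance $\omega t\sqrt d/2$, so the two-point bound applies. The last assertion follows by conditioning on $\xi$.
\end{proof}

\begin{lemma}\label{le:fano}
Divide $KN$ orthonormal symmetric matrices into $K$ groups of size $N$. Independently in each group, choose one matrix and one sign uniformly, and let $U$ be the sum of the $K$ signed matrices. Suppose that
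\[
K\log(2N)\ge50,\qquad 0<\gamma\le\tfrac15\sqrt{\log(2N)/n},\qquad \pr(\gamma\fr U_2\le1/2)\ge1/2 .
\]
Let $\tilde U$ be a possibly randomized estimator based on $n$ observations from $N(0,I+\gamma U)$. Then $\pr(\fr{\tilde U-U}^2\ge K/8)\ge1/2$ for some value of $U$ with $\gamma\fr U_2\le1/2$.
\end{lemma}

\begin{proof}
Use as prior the law of $U$ conditioned on $\gamma\fr U_2\le1/2$. Put $H=K\log(2N)$ and $\rho=1/(2N)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence of $N(0,I+\gamma U)$ from $N(0,I)$ is at most $\gamma^2K/2$. The mutual information between $U$ and $\tilde U$ is therefore at most $H/50$.

Fix a matrix $D$. In each group, at most one of the $2N$ signed matrices is at distance less than $1/\sqrt2$ from the projection of $D$ onto the span of the group. Call the group a match if $U$ chooses that matrix. If $\fr{D-U}^2<K/8$, the number $T$ of matches exceeds $3K/4$. Before conditioning, Markov's inequality for $\rho^{-T}$ gives
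\[
\pr(T>3K/4)\le(2-\rho)^K\rho^{3K/4}\le\rho^{K/12}=e^{-H/12}.
\]
Here we used $2-\rho\le\rho^{-2/3}$, which holds for $\rho=1/2$ and for $\rho\le1/4$. Under the prior the probability is at most $2e^{-H/12}$.

Now apply data processing to the event $\{\fr{\tilde U-U}^2<K/8\}$, under the joint law and under the product of the marginals. This form of Fano's inequality \citep{CGZ16} gives
\[
\pr(\fr{\tilde U-U}^2<K/8)\le\frac{H/50+\log2}{H/12-\log2}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}

Let $P_0$ and $P$ be the orthogonal projections onto the spans of $B_1,\ldots,B_m$ and of $B_1,\ldots,B_p$. Consider the event
\[
\mathcal A=\big\{|\ip{B_j-P_0B_j}{Q}|\le\tau/2\text{ for all }j\in J\big\}.
\]
Since $\fr{B_j-P_0B_j}\le M$, \eqref{eq:tau} and \eqref{eq:chaos} give $\pr(\mathcal A^c)\le1/p$. On $\mathcal A$ we have $Q-P_0Q\in\cK_\tau$, while $Q-PQ\in\cK_\tau$ always. By the Cauchy--Schwarz inequality and the variance bound in \eqref{eq:chaos},
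\[
\E\delta_\tau(Q)\le\E\fr{P_0Q}+\big\{\E\fr{PQ}^2\,\pr(\mathcal A^c)\big\}^{1/2}\le\kappa^2\omega\sqrt{2/n}\,(\sqrt m+1).
\]
Lemma \ref{le:dev} with $f=\delta_\tau$ shows that $\delta_\tau(\be)^2\le C\omega^2\{m+r\log(e/\nu)\}/n$ with probability at least $1-\nu$. Lemma \ref{le:det} with $D=\bar Z$ gives the oracle inequality. For \eqref{eq:cor}, take $\theta=\theta^*$ and either $S=\emptyset$ or $S=S^*$ in $\cO(\tau)$. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

(i) Since $n\ge L$, we have $\tau/2\ge2\kappa^2\omega\zeta(L)$. The function $\zeta$ is subadditive, so \eqref{eq:chaos} implies
\[
\pr\big\{|\ip{B_j}Q|-\tau/2>2\kappa^2\omega\zeta(x)\big\}\le2e^{-L-x}\qquad(x\ge0).
\]
Integration gives $\E(|\ip{B_j}Q|-\tau/2)_+^2\le C\omega^2e^{-L}/n$. As $qe^{-L}\le k$, it follows from \eqref{eq:ortho} that
\[
\E\delta_\tau(Q)^2\le C\omega^2(m+k)/n,\qquad \cO(\tau)\le C\omega^2kL^{1-a/2}/n .
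\]
Lemmas \ref{le:det} and \ref{le:dev} complete the proof, because $m\le d=r$ and $L\ge1$.

(ii) Lemma \ref{le:two} gives the lower bound for the term $\omega^2d\log(1/\nu)/n$. It suffices to prove it for the term $\omega^2kL^{1-a/2}/n$ when $kL^{1-a/2}>300d$. Note that $L\le2\log(2d)\le2d$, so $kL^{-a/2}>150$. Put
\[
K=\lfloor kL^{-a/2}\rfloor,\qquad N=\lfloor q/K\rfloor,\qquad \gamma=c_1\sqrt{L/n},
\]
with a universal constant $c_1\le1/9$ chosen below. Then $kL^{-a/2}/2\le K\le k$ and $2N\ge\max(2,q/k)$, whence $L\le3\log(2N)$. The first two conditions of Lemma \ref{le:fano} follow. We apply that lemma to any $KN$ of the matrices $B_j$, $j\in J$.

To check the third condition, observe that $\sum_{j=1}^pB_j^2$ is the same for all orthonormal bases of the space of symmetric matrices. The entrywise basis shows that it equals $(d+1)I/2$. Thus $U$ is a sum of independent centered matrices of spectral norm at most one, and
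\[
\fr{\E U^2}_2\le\frac{d+1}{2N}\le\frac{(d+1)k}{q}\le\frac{6k}{d},
\]
since $q\ge d(d-1)/2$. The matrix Bernstein inequality \citep[Theorem 1.4]{Tro12} gives
\[
\pr(\fr U_2\ge t)\le2d\exp\Big(-\frac{t^2/2}{6k/d+t/3}\Big).
\]
Hence $\fr U_2^2\le C\{k/d+\log(2d)\}\log(2d)$ with probability at least $1/2$. By the assumption on $n$, this implies $\gamma\fr U_2\le1/2$ if $c_1$ is small enough.

For $\gamma\fr U_2\le1/2$, consider the law $N(0,\frac\omega2(I+\gamma U))$. Its covariance is at most $\omega I$, and
\[
\sum_{j\in J}|\theta_j^*|^a=K(\omega\gamma/2)^a\le k(\omega/\sqrt n)^a .
\]
So it belongs to $\mathcal P$. By Lemma \ref{le:fano}, under one of these laws the squared error is at least $\omega^2\gamma^2K/32\ge c\omega^2kL^{1-a/2}/n$ with probability at least $1/2>\nu$. \qed

\subsection{Proof of Theorem \ref{th:four}}

(i) Let $v_j=\E\ip{B_j}{Z_1}^2$. A single $v_j$ can be of order $\omega^2d$, but so is the Euclidean norm of all of them together. Indeed, by independence and Parseval's identity, as in the bound of \cite{Wel74},
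\begin{equation}\label{eq:HS}
\sum_jv_j^2\le\sum_{j,l}\big(\E[\ip{B_j}{Z_1}\ip{B_l}{Z_1}]\big)^2=\E\ip{Z_1}{Z_2}^2=\E(Y_1^\top Y_2)^4\le\omega^2\E|Y_2|^4\le\omega^4d^2 .
\end{equation}

Put $\xi_j=y_j-\theta_j^*$ and $n_0=\lfloor n/5\rfloor\ge n/9$. We use the median-of-means argument of \cite{NY83}. If $|\xi_j|>z$, at least three of the five group averages deviate from $\theta_j^*$ by more than $z$. By Chebyshev's inequality and independence, this has probability at most $10\{v_j/(n_0z^2)\}^3$. Therefore
\[
\E\xi_j^4\le\int_0^\infty4z^3\min\Big\{1,\frac{10v_j^3}{n_0^3z^6}\Big\}\,dz=3\cdot10^{2/3}\,\frac{v_j^2}{n_0^2},
\]
and \eqref{eq:HS} gives $\E\sum_j\xi_j^4\le C\omega^4d^2/n^2$. Since $(z-\tau/2)_+\le z^2/(2\tau)$, \eqref{eq:ortho} implies
\[
\delta_\tau(\Gamma_y-\Sigma)^2\le\sqrt m\,\Big(\sum_j\xi_j^4\Big)^{1/2}+\frac1{4\tau^2}\sum_j\xi_j^4 .
\]
Taking expectations in Lemma \ref{le:det} with $D=\Gamma_y$ proves the first claim.

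For the second claim, put $t=\sqrt{d/\varrho}$, so that
\begin{equation}\label{eq:t}
t^{4-a}=d^2/k,\qquad kt^{2-a}=d^2/t^2=d\varrho .
\end{equation}
With $\tau=t\omega/\sqrt n$, \eqref{eq:ortho} gives $\cO(\tau)\le5\omega^2d\varrho/n$. The last term of the bound is also of order $\omega^2d\varrho/n$.

(ii) Let $\omega_0=\omega/24$. If $\varrho<13$, apply Lemma \ref{le:two} with $\nu=1/8$ and $\omega_0$ in place of $\omega$. Those laws have $\fr{v^\top Y}_{L^h}\le\sqrt{h\omega_0}\,|v|$, so they satisfy \eqref{eq:subexp}, and the claim follows in any orthonormal basis.

Suppose that $\varrho\ge13$. Since $k\le d^2$, we have $\varrho\le d$. Put $d_1=\lfloor\varrho\rfloor$, $d_2=\lfloor d/d_1\rfloor$ and $K=d_1(d_1-1)/2$. Let $A_1,\ldots,A_K$ be the $d_1\times d_1$ matrices $(e_ie_l^\top+e_le_i^\top)/\sqrt2$, $i<l$. The matrices
\[
F_j=d_2^{-1/2}(A_j\otimes I_{d_2})\oplus0\in\R^{d\times d},\qquad j=1,\ldots,K,
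\]
are orthonormal and have trace zero. Complete $I/\sqrt d,F_1,\ldots,F_K$ to an orthonormal basis.

Let $U=\sum_j\epsilon_jA_j$ with independent random signs. With probability at least $1/2$ we have $\fr U_2\le C\sqrt{d_1}$ \citep[Section 4.4]{Ver18}. Since $n\ge d_1$ and $K\ge78$, Lemma \ref{le:fano} applies with $N=1$ and $\gamma=c_2/\sqrt n$, for a small universal $c_2\le1/10$. For each $U$ with $\gamma\fr U_2\le1/2$, define
\[
Y=\sqrt{\omega_0}\,(X\otimes g,\ g'),
\]
where $X\sim N(0,I_{d_1}+\gamma U)$, $g\sim N(0,I_{d_2})$ and $g'\sim N(0,I_{d-d_1d_2})$ are independent. This vector is centered, with covariance
\[
\Sigma=\omega_0I+\omega_0\gamma\sqrt{d_2}\,\sum_j\epsilon_jF_j .
\]

We check that its law is admissible. As $d_2\le2d/\varrho=2t^2$, each nonzero penalized coefficient is at most $t\omega/\sqrt n$ in absolute value. By \eqref{eq:t}, $Kt^a\le\varrho^2t^a=k$, so $\theta^*\in\Theta_a(k)$. Next, identify $v\in\R^d$ with a pair $(T,v')$, where $T\in\R^{d_1\times d_2}$. Given $X$, the variable $v^\top Y$ is centered Gaussian with variance $\omega_0(|T^\top X|^2+|v'|^2)$. A standard Gaussian variable has $L^h$-norm at most $\sqrt h$. Minkowski's inequality over the columns of $T$ therefore gives
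\[
\fr{v^\top Y}_{L^h}^2\le\omega_0h\,\big\lVert\,|T^\top X|^2+|v'|^2\big\rVert_{L^{h/2}}\le\omega_0h\big(\tfrac32h\fr T^2+|v'|^2\big)\le\frac{\omega h^2|v|^2}{16},
\]
which is \eqref{eq:subexp}.

A sample of $Y$ can be generated from a sample of $X$ without knowing $U$. Any estimator $\tilde\Sigma$ thus defines a randomized estimator $\tilde U=(\omega_0\gamma\sqrt{d_2})^{-1}\sum_j\ip{F_j}{\tilde\Sigma}A_j$. Bessel's inequality gives $\fr{\tilde\Sigma-\Sigma}^2\ge\omega_0^2\gamma^2d_2\fr{\tilde U-U}^2$. By Lemma \ref{le:fano}, for some admissible $U$,
\[
\E\fr{\tilde\Sigma-\Sigma}^2\ge\omega_0^2\gamma^2d_2K/16\ge c\,\omega^2d\varrho/n,
\]
because $d_1d_2\ge d/2$ and $d_1-1\ge\varrho/2$. \qed

\subsection{Proof of Proposition \ref{prop:general}}

Under (a), $\log\E e^{t\varepsilon_i}\preceq t^2W_i/2$ by operator monotonicity of the logarithm. Under (b), the scalar inequality $e^x\le1+x+2(\cosh x-1)$ gives, for $2b|t|\le1$,
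\[
\E e^{t\varepsilon_i}\preceq I+\sum_{l\ge1}t^{2l}b^{2l-2}\,\E\varepsilon_i^2\preceq I+2t^2\,\E\varepsilon_i^2 .
\]
In both cases, Lemma 3.4 of \cite{Tro12} yields
\[
\E\tr e^{tn\be}\le\tr\exp\Big(\sum_i\log\E e^{t\varepsilon_i}\Big)\le d\,e^{2n\sigma^2t^2}\qquad(2b|t|\le1).
\]
Let $\mu$ be an eigenvalue of $\be$ chosen uniformly at random. Then $\E e^{tn\mu}\le e^{2n\sigma^2t^2}$ in the same range, so $\fr\mu_{L^h}\le C(\sigma\sqrt{h/n}+bh/n)$ for $h\ge2$. By Jensen's inequality, $\E\fr\be^h\le d^{h/2}\E|\mu|^h$. Since $0\in\cK_\tau$, we have $\delta_\tau(\be)\le\fr\be$. Markov's inequality with $h=2+\log(1/\nu)$ and Lemma \ref{le:det} prove the upper bound.

For the converse, take $\varepsilon_i=\sigma g_iI$ with independent standard Gaussian variables $g_i$. These errors satisfy (a), and (b) with $b=\sigma$. Compare $\Sigma=I$ with $\Sigma=(1+t)I$, where $t^2=\sigma^2\log(1/\nu)/(2n)$. The divergence is $\frac14\log(1/\nu)$ and the distance is $t\sqrt d$, so the two-point bound gives the claim. \qed

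\begin{thebibliography}{99}\small

\bibitem[Anderson(1973)]{And73}
Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} 1, 135--141.

\bibitem[Bak and Park(2025)]{BP25}
Bak, K.-Y. and Park, S. (2025). Covariance regression based on basis expansion. arXiv:2502.15416.

\bibitem[Bellec et al.(2018)]{BLT18}
Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 3603--3642.

\bibitem[Brascamp and Lieb(1976)]{BL76}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG11}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

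\bibitem[Chen and Sanz-Alonso(2026)]{CS26}
Chen, J. and Sanz-Alonso, D. (2026). Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.

\bibitem[Chen et al.(2016)]{CGZ16}
Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. \emph{J. Mach. Learn. Res.} 17.

\bibitem[Fan et al.(2024)]{Fan24}
Fan, X., Lan, W., Zou, T. and Tsai, C.-L. (2024). Covariance model with general linear structure and divergent parameters. \emph{J. Bus. Econom. Statist.} 42, 36--48.

\bibitem[Gao et al.(2024)]{Gao24}
Gao, Y., Zhang, Z., Cai, Z., Zhu, X., Zou, T. and Wang, H. (2024). Penalized sparse covariance regression with high dimensional covariates. arXiv:2410.04028.

\bibitem[Hua et al.(2026)]{HST26}
Hua, D. M., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem[Koltchinskii et al.(2011)]{KLT11}
Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.

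\bibitem[Lan et al.(2018)]{Lan18}
Lan, W., Fang, Z., Wang, H. and Tsai, C.-L. (2018). Covariance matrix estimation via network structure. \emph{J. Bus. Econom. Statist.} 36, 359--369.

\bibitem[Nemirovsky and Yudin(1983)]{NY83}
Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Ozminkowski et al.(2026)]{OJN26}
Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

\bibitem[Pisier(1986)]{Pis86}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

\bibitem[Puchkin and Rakhuba(2024)]{PR24}
Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. arXiv:2402.10032.

\bibitem[Rigollet and Tsybakov(2012)]{RT12}
Rigollet, P. and Tsybakov, A. B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.

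\bibitem[Sun and Zhang(2013)]{SZ13}
Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. \emph{J. Mach. Learn. Res.} 14, 3385--3418.

\bibitem[Tropp(2012)]{Tro12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van Handel(2025)]{vH25}
van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Welch(1974)]{Wel74}
Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 397--399.

\bibitem[Zou et al.(2017)]{Zou17}
Zou, T., Lan, W., Wang, H. and Tsai, C.-L. (2017). Covariance regression analysis. \emph{J. Amer. Statist. Assoc.} 112, 266--281.

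\end{thebibliography}

\end{document}
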